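\documentclass[12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbf{R}}
\newcommand{\PoA}{\mathbf{P}}
\DeclareMathOperator{\med}{med}

\begin{document}
\begin{frontmatter}

\title{Transport time in potential flow networks with loops and unequal sink potentials: Bounds for \textit{discrete}, \textit{continuous}, and \textit{selfish} operation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The sinks of a potential flow network may be fitted with ON/OFF valves or with continuously adjustable ones. Let $\R$ be the ratio of the shortest times in which the two types can deliver a given demand. For the loss law $\Delta H=kQ^n$, Kurian and Narasimhan showed that $\R\le m^{1-1/n}$ in a tree of depth $m$ whose sinks have a common potential. \emph{What happens without these two restrictions?}

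We study networks with one source, $N$ sinks at arbitrary lower potentials, a common exponent $n\ge1$, and no reverse flow from the sinks. For trees in this model, the bound $m^{1-1/n}$ persists, as conjectured by Das, Kurian and Narasimhan. For every topology, we prove $\R\le 2.2\,N^{n/(n+1)}$. This order is optimal for every $n>1$: the supremum of $\R$ is at least $\frac13N^{n/(n+1)}$, even with equal sink potentials. For $n>1$, the worst-case price of anarchy lies between $N/4$ and $N$. The two lower bounds allow any number of junctions and any positive resistances.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Water and gas networks are examples of \textit{potential flow networks}, in which the flow in an edge is an increasing function of the potential drop along it \cite{rock,overview}. Such a network seldom divides its supply in the proportions that consumers require. An operator corrects this either by throttling the valves at the sinks (continuous control) or by opening and closing them according to a schedule (discrete control). The second option needs simpler equipment but can take longer.

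The ratio of the two supply times was first bounded for three-pipe networks \cite{vel}. Kurian and Narasimhan \cite{KN} obtained the tight bound for branched networks with all sinks at one potential, and showed that it also governs selfish operation. Das, Kurian and Narasimhan \cite{DKN} studied a basic class of networks with unequal sink potentials numerically, and conjectured that the bound is unchanged. We know of no earlier bound for looped networks that is sublinear in the number of sinks.

This paper removes both restrictions for single-source power-law networks without reverse flow from the sinks. It proves the conjectured bound for branched networks, and determines the worst case over all topologies up to an absolute constant. Unequal potentials cost nothing in the order of growth. Loops, under any superlinear power law, raise the exponent.

\section{Problem statement}

\subsection{System description}\label{sec:system}

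We use the language of water networks. A network is a finite connected graph with a source $s$ at constant head and a set $T$ of $N\ge1$ other nodes, the sinks. The remaining nodes are junctions. A flow $Q\ge0$ in either direction of an edge $e$ loses head
\[
\Delta H=k_eQ^n,\qquad k_e>0,\quad n\ge1 .
\]
Sink $j$ discharges through a valve to a fixed head that lies $h_j>0$ below the source head. The $h_j$ may differ. A fully open valve has no resistance, and water never enters the network through a valve. The latter condition is automatic when all $h_j$ are equal. Sinks may be leaves or interior nodes, so terminal edges of both positive and zero resistance are covered.

Let $u_x$ be the head lost between $s$ and node $x$. Every function on the nodes considered below vanishes at $s$. Put
\[
\alpha=1/n,\qquad p=1+\alpha,\qquad c_e=k_e^{-\alpha},\qquad \phi(z)=\operatorname{sgn}(z)|z|^\alpha .
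\]
The net flow arriving at $x\neq s$ is
\[
Au(x)=\sum_{e=xy}c_e\,\phi(u_x-u_y).
\]
Thus $A$ is the gradient of the strictly convex, coercive energy
\[
\mathcal E(u)=\frac1p\sum_{e=xy}c_e|u_x-u_y|^p ,
\]
and $A(\lambda u)=\lambda^\alpha Au$ for $\lambda\ge0$.

A \emph{state} is a function $u$ with $Au=0$ at the junctions, with discharges $q_j=Au(j)\ge0$ at the sinks, and with $u_j\le h_j$ whenever $q_j>0$. These are the conditions attainable with continuous valves, since valve $j$ absorbs the surplus head $h_j-u_j$.

With discrete valves, one chooses the set $S\subseteq T$ of open valves. The resulting state $u^S$, with discharges $q^S$, is determined by
\begin{equation}\label{eq:discrete}
q^S_j=0\quad(j\notin S),\qquad u^S_j\ge h_j,\quad q^S_j\,(u^S_j-h_j)=0\quad(j\in S).
\end{equation}
These are the optimality conditions for minimizing $\mathcal E$ subject to $u_j\ge h_j$ on $S$. Hence $u^S$ exists and is unique.

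\subsection{Problem description}

A \emph{schedule} is a finite sequence of states, each held for some time. It is \emph{discrete} if it uses only states $u^S$. Given a nonzero demand $D\in[0,\infty)^T$, let $t_{cv}$ and $t_d$ be the infima of the lengths of all schedules, and of all discrete schedules, that deliver $D$. As in \cite{KN}, the \emph{selfish} schedule keeps each valve fully open until its own demand is met. Let its length be $t_s$, and set
\[
\R=t_d/t_{cv},\qquad \PoA=t_s/t_{cv}.
\]
The ratio $\PoA$ is the price of anarchy. The two questions of \cite{KN} now take the following form.

$\mathcal P1$: \textit{How large can $\R$ be if loops and unequal sink potentials are allowed?}

$\mathcal P2$: \textit{Does $\PoA$ still have the same worst case as $\R$?}

We write $\R^*(N,n)$ and $\PoA^*(N,n)$ for the suprema over all networks of Section~\ref{sec:system} with $N$ sinks and exponent $n$, and over all demands.

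\section{Results}

All results refer to the system of Section~\ref{sec:system}. They are proved in Appendix~\ref{app:proofs}.

\subsection{An elementary bound}

Every network and demand satisfy
\begin{equation}\label{eq:trivial}
1\le\R\le\PoA\le N .
\end{equation}

\subsection{In branched networks, unequal sink potentials do not raise the bound on $\R$}

\begin{theorem}\label{thm:tree}
For a tree of maximum depth $m$, with arbitrary sink potentials and demands,
\[
\R\le\min(m,N)^{1-1/n}.
\]
The bound is tight for each value of $\min(m,N)$.
\end{theorem}

\subsection{In every topology, $\R$ is sublinear in the number of sinks}

\begin{theorem}\label{thm:upper}
For every network, with arbitrary sink potentials and demands,
\[
\R\le\left(n\,2^{n-1}\right)^{1/(n+1)}N^{n/(n+1)}<2.2\,N^{n/(n+1)} .
\]
If $n=1$, then $\R=1$.
\end{theorem}

\subsection{For $n>1$, this bound is tight up to an absolute constant}

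\begin{theorem}\label{thm:lower}
For all $n>1$ and $N\ge1$,
\[
\R^*(N,n)\ge\frac{n^{-1/(n+1)}}{1+2^{1/n}/n}\,N^{n/(n+1)}\ge\frac13\,N^{n/(n+1)} .
\]
This remains true if all sinks are required to have the same potential.
\end{theorem}

\subsection{For $n>1$, the worst-case price of anarchy is linear in the number of sinks}

\begin{theorem}\label{thm:poa}
For all $n>1$ and $N\ge1$, we have $N/4\le\PoA^*(N,n)\le N$. This remains true if all sinks are required to have the same potential.
\end{theorem}

\section{Discussion}

\subsection{Comparison with the earlier bounds}

For equal sink potentials, Theorem~\ref{thm:tree} gives the bound on $\R$ of \cite{KN}. For unequal potentials, it confirms the conjecture of \cite{DKN} for branched networks without reverse flow from the sinks. Theorem~\ref{thm:upper} improves on \eqref{eq:trivial} once $N>n2^{n-1}$, that is, from five sinks onward when $n=2$. It also covers several sources at a common head, since they can be merged into one node.

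\subsection{Loops raise the exponent}

For $n>1$, the worst ratio is $N^{1-1/n}$ among trees and of order $N^{1-1/(n+1)}$ among all networks. Under the quadratic law, trees give $\sqrt N$, whereas
\[
0.46\,N^{2/3}\le\R^*(N,2)\le1.59\,N^{2/3}.
\]
The linear law is exceptional. We have $\R^*(N,1)=1$, but $\R^*(N,n)\ge\sqrt N/3$ for every $n>1$. The reason is that a looped network can amplify a weak nonlinearity until a junction takes almost exactly the median of three other heads (Propositions~\ref{p:median} and~\ref{p:realize}). A related amplification is known in nonlinear potential theory, where $p$-harmonic measure fails to be subadditive \cite{KLW,LMW}.

\subsection{Loops separate selfish operation from optimal discrete operation}

In the setting of \cite{KN}, $\R$ and $\PoA$ have the same supremum. For $n>1$, Theorems~\ref{thm:upper}--\ref{thm:poa} show that $\PoA^*/\R^*$ has order $N^{1/(n+1)}$. In the example for Theorem~\ref{thm:poa}, the fast schedule uses just two ON/OFF configurations. A linear loss can therefore arise from lack of coordination alone.

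\subsection{Scope of the lower bounds}

The networks behind Theorems~\ref{thm:lower} and~\ref{thm:poa} have many junctions and widely separated resistances. They limit what can be guaranteed in terms of $N$, and are not meant to resemble practical systems. We leave open the exact leading constant, and the sharp growth of $\R$ in terms of the total number of nodes or the length of a longest path.

\appendix
\renewcommand{\appendixname}{}

\section{Preliminary results}

The first four propositions serve the upper bounds. They rest on the comparison principle and on Thomson's energy argument, both classical \cite{rock,soardi}. The last two supply the networks for the lower bounds. Inequalities involving $Au$ refer to nodes other than $s$, and $z_+=\max(z,0)$.

Write $\hat q_j=q_j^{\{j\}}$ for the discharge of sink $j$ when it alone is open. Summation by parts and \eqref{eq:discrete} give
\begin{equation}\label{eq:energy}
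p\,\mathcal E(u^S)=\sum_{x\ne s} u^S_x\,Au^S(x)=\sum_{j\in S}h_jq^S_j .
\end{equation}
In particular, $\hat q_j>0$ and $u_j^{\{j\}}=h_j$.

\begin{prop}\label{p:compare}
(a) If $Au(x)\le Av(x)$ at every node where $u_x>v_x$, then $u\le v$.

(b) If $u\le v$ and $u_x=v_x$, then $Au(x)\ge Av(x)$.
\end{prop}

\begin{proof}
Suppose $X=\{x:u_x>v_x\}$ is nonempty. Some edge leaves $X$, because $s\notin X$. In $\sum_{x\in X}(Au-Av)(x)$, edges inside $X$ cancel and each edge leaving $X$ contributes a positive amount. This contradicts the hypothesis of (a). Part (b) holds term by term, since $\phi$ is increasing.
\end{proof}

\begin{prop}\label{p:open}
Let $Au\ge0$, $a>0$, and $u_j\ge ah_j$ for all $j\in S$. Then
\[
Au(j)\le a^\alpha q_j^S\quad\text{for each $j\in S$ with $u_j=ah_j$.}
\]
Consequently, $q^{S'}_j\le q^S_j$ for $j\in S\subseteq S'$, and $q_j\le\hat q_j$ in every state.
\end{prop}

\begin{proof}
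If $au^S_x>u_x$, then either $x\notin S$ or $u^S_x>h_x$. In both cases $A(au^S)(x)=0\le Au(x)$. So $au^S\le u$ by Proposition~\ref{p:compare}(a). The two functions agree at any $j\in S$ with $u_j=ah_j$, and part (b) gives the inequality.

For the first consequence, take $u=u^{S'}$ and $a=1$, noting that $q^{S'}_j=0$ unless $u^{S'}_j=h_j$. For the second, every state has $u\ge0$ by Proposition~\ref{p:compare}(a). Hence $q_j>0$ implies $0<u_j\le h_j$, and we take $S=\{j\}$ and $a=u_j/h_j$.
\end{proof}

Part (b) of the next proposition is the single-configuration reduction of \cite{KN}.

\begin{prop}\label{p:reduce}
(a) If a discrete schedule of length $t$ delivers at least $D$, then $t_d(D)\le t$.

(b) If $t_d(d)\le\rho$ whenever $d\neq0$ is the discharge vector of a state, then $\R\le\rho$ for every demand.
\end{prop}

\begin{proof}
For (a), follow the schedule, but close each valve permanently when its demand is met. By Proposition~\ref{p:open}, this never reduces another discharge. For (b), replace each state with discharges $d$ and duration $\tau$ by a discrete schedule for $\tau d$, and use $t_d(\tau d)=\tau t_d(d)$.
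\end{proof}

\begin{prop}\label{p:increment}
Let $\kappa=2^{1-\alpha}$. If $Au'\ge Au$, then $u'\ge u$, and every sink $j$ satisfies
\[
Au'(j)-Au(j)\le\kappa\,\hat q_j\left(\frac{u'_j-u_j}{h_j}\right)^{\alpha}.
\]
\end{prop}

\begin{proof}
Proposition~\ref{p:compare} gives $w=u'-u\ge0$. Let $\mu=Au'(j)-Au(j)$, which we may assume positive. Orient each edge $e$ from $x$ to $y$ so that $w_y\ge w_x$, and write $\nabla_ez=z_y-z_x$ for any function $z$. Since $|\phi(a)-\phi(b)|\le\kappa|a-b|^\alpha$ for all real $a,b$, the difference of the two edge flows satisfies
\[
0\le g_e:=c_e\big[\phi(\nabla_eu')-\phi(\nabla_eu)\big]\le\kappa c_e(\nabla_ew)^\alpha .
\]
The flow $g$ is acyclic, as $w$ strictly increases along its support. It has nonnegative net inflow at every node but $s$. It therefore decomposes into paths from $s$.

Let $f\le g$ be the sum of the paths that end at $j$. Then $\sum_ef_e\nabla_ez=\mu z_j$ for every $z$. Taking $z=w$ gives
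\[
\sum_ek_ef_e^{n+1}\le\kappa^n\sum_ef_e\nabla_ew=\kappa^n\mu w_j .
\]
Now take $z=u^{\{j\}}$. H\"older's inequality and \eqref{eq:energy} yield
\[
(\mu h_j)^{n+1}\le\Big(\sum_ek_ef_e^{n+1}\Big)\Big(\sum_ec_e|\nabla_ez|^p\Big)^n\le\kappa^n\mu w_j\,(h_j\hat q_j)^n .
\]
Thus $\mu^n\le(\kappa\hat q_j)^nw_j/h_j$.
\end{proof}

For the lower bounds, define the \emph{mean} of $x_1,\dots,x_r$, with weights $\omega_i\ge0$ not all zero, as the unique $z$ with
\[
\sum_i\omega_i\,\phi(z-x_i)=0 .
\]
This is the balance equation of a junction. A \emph{cascade} is a function built from its input variables by taking finitely many means. Every cascade is nondecreasing in each input. It also commutes with the maps $x\mapsto\lambda x+\mu$, applied to all inputs, for all real $\lambda,\mu$. Hence it is $1$-Lipschitz in the maximum norm. The mean of two numbers is their ordinary average with weights $\omega_1^n,\omega_2^n$, so all convex combinations are cascades.

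\begin{prop}\label{p:median}
Let $n>1$. For every $\eta>0$ there is a cascade $F$ with $|F(x,y,z)-\med(x,y,z)|\le\eta$ on $[0,1]^3$.
\end{prop}

\begin{proof}
Let $e_1,e_2,e_3$ be the unit vectors. It suffices to find $F$ with $F(e_i)\le\eta$ for $i=1,2,3$. Indeed, for $x\le y\le z$,
\[
y-(y-x)F(e_1)=F(x,y,y)\le F(x,y,z)\le F(y,y,z)=y+(z-y)F(e_3),
\]
and the other orderings are analogous.

Let $K\subseteq[0,1]^3$ be the closure of the set of triples $(F(e_1),F(e_2),F(e_3))$ over all cascades with three inputs. It contains $e_1,e_2,e_3$ and is invariant under permutations of the coordinates. It is closed under coordinatewise means, and so is convex. Let $\delta\in[0,1/3]$ be the least number with $P=(\delta,\delta,\delta)\in K$. We must show that $\delta=0$. Suppose $\delta>0$.

Let $C$ be the closure of $\{\lambda(X-P):\lambda\ge0,\ X\in K\}$, a convex cone. Averaging over permutations shows that every point of $K$ has coordinate sum at least $3\delta$. Every vector of $C$ therefore has nonnegative coordinate sum.

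The cone $C$ is also closed under the coordinatewise operation
\[
a\oplus b=\phi^{-1}\big(\phi(a)+\phi(b)\big).
\]
To see this, take $X,Y\in K$ and $\lambda,\mu\ge0$. Let $Z\in K$ be the mean of $P,X,Y$ with weights $1,\varepsilon\lambda^\alpha,\varepsilon\mu^\alpha$. Its defining equation reads
\[
\varepsilon^{-n}(Z-P)=\lambda(X-Z)\oplus\mu(Y-Z).
\]
The right side is bounded, so $Z\to P$ as $\varepsilon\to0$. Hence $\lambda(X-P)\oplus\mu(Y-P)\in C$, and the claim follows by continuity of $\oplus$.

Put $b_i=e_i-P\in C$. Then $(1-\delta)b_1+\delta b_2=(1-2\delta,0,-\delta)\in C$. So there is a largest $\xi$ with $a=(1,0,-\xi)\in C$, and $0<\xi\le1$. For small $\varepsilon>0$, consider
\[
(a\oplus\varepsilon^nb_2)+\varepsilon^n\,\frac{1-\delta}{\delta}\,b_1\in C .
\]
Its second coordinate is zero, and its third is less than $-\xi$. Its first coordinate is
\[
(1-\varepsilon\delta^\alpha)^n+\varepsilon^n(1-\delta)^2/\delta ,
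\]
which lies in $(0,1)$ for small $\varepsilon$ because $n>1$. Dividing the vector by this coordinate contradicts the maximality of $\xi$.
\end{proof}

Call $B:[0,1]^r\to[0,1]$ \emph{realizable} if it is a uniform limit of functions $y\mapsto F(0,y)$, with $F$ a cascade. Zero and the coordinates are realizable, and so are multiples of realizable functions by constants in $[0,1]$. For $n>1$, Proposition~\ref{p:median} shows that the median of three realizable functions is realizable. In particular, for realizable $B,B',B''$ we may form
\begin{equation}\label{eq:minmax}
\begin{aligned}
\min(B,B')&=\med(0,B,B'),\\
\max(B,B')&=\med(B,B',B'')\quad\text{provided }B,B'\le B''.
\end{aligned}
\end{equation}

Let $B_1=0$, and let $B_j$ be realizable on $[0,1]^{j-1}$ for $2\le j\le N$. Given $S\subseteq\{1,\dots,N\}$ and $g\in[0,1]^S$, define successively
\begin{equation}\label{eq:ideal}
y_j=\begin{cases}g_j,&j\in S,\\ B_j(y_1,\dots,y_{j-1}),&j\notin S,\end{cases}
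\qquad r_j=\phi\big(y_j-B_j(y_1,\dots,y_{j-1})\big).
\end{equation}
We call the $r_j$ the \emph{ideal rates} of the pair $(S,g)$.

\begin{prop}\label{p:realize}
Given finitely many pairs $(S,g)$ and $\eta>0$, there are a network with sinks $1,\dots,N$, all with $h_j=1$, and numbers $\gamma_j>0$ with the following property. For each pair, the function $u$ with $u=g$ on $S$ and $Au=0$ outside $S\cup\{s\}$ satisfies
\[
|Au(j)/\gamma_j-r_j|\le\eta\qquad(1\le j\le N).
\]
If $g\equiv1$, this function is $u^S$.
\end{prop}

\begin{proof}
In any network, $u$ is the unique minimizer of $\mathcal E$ with the prescribed values. Truncation to $[0,1]$ does not increase $\mathcal E$, so $0\le u\le1$. If $g\equiv1$, it follows that $Au\ge0$ on $S$, and so $u=u^S$.

The $B_j$ are Lipschitz and $\phi$ is continuous. Replacing the $B_j$ by close enough cascades thus changes every ideal rate by at most $\eta/2$. We may therefore assume that each $B_j$ is a cascade in $(0,y_1,\dots,y_{j-1})$.

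List the nodes as $x_0,\dots,x_L$, in the following way. Start with $x_0=s$, which represents the input $0$. For $j=1,\dots,N$, append one junction for each mean in $B_j$, in order of evaluation. Then append sink $j$, which represents $y_j$.

Each $x_i\ne s$ receives weights $\omega_{il}\ge0$ for $l<i$, with sum one. A junction places the normalized weights of its mean on the nodes representing its arguments. Sink $j$ places weight one on the node representing the output of $B_j$. Whenever $\omega_{il}>0$, join $x_l$ and $x_i$ by an edge with $c_e=\varepsilon^i\omega_{il}$, where $0<\varepsilon<1$.

The network is connected. Since $0\le u\le1$,
\begin{equation}\label{eq:scale}
\Big|\varepsilon^{-i}Au(x_i)-\sum_{l<i}\omega_{il}\,\phi(u_{x_i}-u_{x_l})\Big|\le L\varepsilon .
\end{equation}
Consider any limit point of $u$ as $\varepsilon\to0$. By \eqref{eq:scale}, its value at each node outside $S\cup\{s\}$ is the prescribed mean of earlier values. These equations determine it uniquely, and it equals $y_j$ at sink $j$. So $u$ converges. If sink $j$ is $x_i$, set $\gamma_j=\varepsilon^i$. Then \eqref{eq:scale} gives $Au(j)/\gamma_j\to r_j$. One small $\varepsilon$ serves all the pairs.
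\end{proof}

\section{Bounds on the relative times of operation}\label{app:proofs}

We first prove \eqref{eq:trivial}, and then treat trees and the linear law using the selfish schedule. The general upper bound needs a different schedule. The last two steps give the lower bounds.

\subsection{The elementary bound}

For $j\in S$, the function $u^S$ is feasible in the minimization defining $u^{\{j\}}$. By \eqref{eq:energy}, $h_j\hat q_j\le\sum_{i\in S}h_iq^S_i$. Hence, for nonempty $S$,
\[
\sum_{j\in S}\frac{q^S_j}{\hat q_j}=\sum_{j\in S}\frac{h_jq_j^S}{h_j\hat q_j}\ge1 .
\]
So the selfish schedule terminates, with $t_s\le\sum_jD_j/\hat q_j$. Proposition~\ref{p:open} gives $D_j\le t_{cv}\hat q_j$, and so $t_s\le Nt_{cv}$. Since $t_{cv}\le t_d\le t_s$, this proves \eqref{eq:trivial}.

\subsection{Branched networks and the linear law}\label{app:tree}

Let $v$ be a state with discharges $d\ne0$. Run the selfish schedule for the demand $d$. Let $t$ be its length and $u(\tau)$ its state at time $\tau$. By Proposition~\ref{p:reduce}(b), it suffices to bound $t$. Let $j$ be a sink that stays open to the end. Then $d_j>0$, and therefore
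\begin{equation}\label{eq:last}
v_j\le h_j\le u_j(\tau)\qquad(0\le\tau<t).
\end{equation}

Suppose the network is a tree. Each edge carries the total discharge of the sinks beyond it. On the path from $s$ to $j$, merge edges that have the same sinks beyond them, adding their resistances. This leaves $\ell\le\min(m,N)$ segments, with resistances $K_i$. Let $f_i(\tau)\ge0$ and $g_i$ be their flows in $u(\tau)$ and in $v$, so that $\int_0^tf_i\,d\tau=g_i$. By \eqref{eq:last},
\[
h_j^\alpha\le\Big(\sum_iK_if_i(\tau)^n\Big)^\alpha\le\sum_iK_i^\alpha f_i(\tau).
\]
Integration and H\"older's inequality give
\[
t\,h_j^\alpha\le\sum_iK_i^\alpha g_i\le\ell^{1-\alpha}\Big(\sum_iK_ig_i^n\Big)^\alpha=\ell^{1-\alpha}v_j^\alpha\le\ell^{1-\alpha}h_j^\alpha .
\]
This is the bound of Theorem~\ref{thm:tree}.

Tightness comes from the chains of \cite{KN}. Take a path of $\ell$ edges with resistances $M^{ni}$, $1\le i\le\ell$, where $M>1$. Make every node but $s$ a sink with $h_i=1$. The edge flows $\ell^{-\alpha}M^{-i}$ define a state with $d_i\ge\ell^{-\alpha}M^{-i}(1-1/M)$. In a discrete state only the first open sink $i$ discharges, at a rate of at most $M^{-i}$. So $\R\ge\ell^{1-\alpha}(1-1/M)$, and we let $M\to\infty$.

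If instead $n=1$ and the topology is arbitrary, then $A$ is linear, and it is injective by Proposition~\ref{p:compare}. Hence $\int_0^tu(\tau)\,d\tau=v$, and \eqref{eq:last} gives $t\le1$. Thus $\R=1$.

\subsection{A discrete schedule for an arbitrary network}

We now prove the general bound in Theorem~\ref{thm:upper}. Again let $v$ be a state with discharges $d\neq0$. Sinks with $d_j=0$ are kept closed and treated as junctions. We may thus assume that $d_j>0$ and $v_j\le h_j$ for every sink.

\subsubsection{A family of states with capped discharges}

We raise the available heads gradually from zero, while capping each discharge at $d_j$. This is in the spirit of progressive filling for fair flows (cf.~\cite{meg}). For $0\le a\le1$, let $u^a$ minimize
\[
\mathcal E(u)+\sum_{j\in T}d_j\,(ah_j-u_j)_+ .
\]
The objective is strictly convex in $u$, jointly continuous, and coercive uniformly in $a$. So $u^a$ is unique and continuous in $a$. Write $q_j(a)=Au^a(j)$. The optimality conditions say that $Au^a=0$ at junctions, that $0\le q_j(a)\le d_j$, and that
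\begin{equation}\label{eq:kkt}
q_j(a)>0\ \Rightarrow\ u^a_j\le ah_j,\qquad q_j(a)<d_j\ \Rightarrow\ u^a_j\ge ah_j .
\end{equation}
In particular, $u^0=0$ and $u^1=v$.

We claim that each $q_j(a)$ is nondecreasing. Let $0<a<b$ and $\lambda=b/a$. Suppose $u^b_j>\lambda u^a_j$ at a sink. Then $u_j^b>bh_j$ or $u^a_j<ah_j$, so $q_j(b)=0$ or $q_j(a)=d_j$. Either way, $q_j(b)\le\lambda^\alpha q_j(a)$. Proposition~\ref{p:compare}(a) now shows that $u^b\le\lambda u^a$.

The inequality $q_j(b)\ge q_j(a)$ is clear unless $q_j(a)>0$ and $q_j(b)<d_j$. In that case \eqref{eq:kkt} gives $u^b_j\ge bh_j\ge\lambda u^a_j$. So $u^b$ and $\lambda u^a$ agree at $j$, and Proposition~\ref{p:compare}(b) gives $q_j(b)\ge\lambda^\alpha q_j(a)$. This proves the claim.

Let $a_j\in(0,1]$ be the least $a$ with $q_j(a)=d_j$. For $a<a_j$, \eqref{eq:kkt} gives $u^{a_j}_j-u^a_j\le(a_j-a)h_j$. Since $Au^{a_j}\ge Au^a$, Proposition~\ref{p:increment} yields
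\[
q_j(a)\ge d_j-\kappa\hat q_j\,(a_j-a)^\alpha\qquad(0\le a\le a_j).
\]
Put $z_j=d_j/(\kappa\hat q_j)$. The case $a=0$ shows that $z_j^n\le a_j$. Therefore
\begin{equation}\label{eq:area}
\int_0^{a_j}q_j(a)\,da\ge\kappa\hat q_j\int_0^{z_j^n}(z_j-\sigma^\alpha)\,d\sigma=\frac{\kappa\hat q_j\,z_j^{n+1}}{n+1}.
\end{equation}

\subsubsection{First phase: nested sets of open valves}

Let $S_a=\{j:a<a_j\}$. These sets are nested and take at most $N$ nonempty values. By \eqref{eq:kkt}, $u^a_j\ge ah_j$ on $S_a$, with equality wherever $q_j(a)>0$. Proposition~\ref{p:open} gives
\begin{equation}\label{eq:dominate}
a^\alpha q_j^{S_a}\ge q_j(a)\qquad(j\in S_a).
\end{equation}
Fix $\theta>0$. Open each of these sets $S$ for the time $\theta\int_{\{a:\,S_a=S\}}a^\alpha\,da$. The phase lasts at most $\theta/p$. By \eqref{eq:dominate} and \eqref{eq:area}, sink $j$ receives at least $\theta\kappa\hat q_jz_j^{n+1}/(n+1)$.

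\subsubsection{Second phase: one valve at a time}

Supply each remaining deficit by opening that sink alone. For sink $j$ this takes at most
\[
\kappa\left(z_j-\frac{\theta z_j^{n+1}}{n+1}\right)_+\le\frac{\kappa\,\theta^{-\alpha}}{p},
\]
since the expression in parentheses is largest at $z_j=\theta^{-\alpha}$. By Proposition~\ref{p:reduce},
\[
\R\le\frac{\theta+N\kappa\,\theta^{-\alpha}}{p}.
\]
Choose $\theta=(N\kappa/n)^{1/p}$. The right side becomes
\[
n\theta=\left(n\,2^{n-1}\right)^{1/(n+1)}N^{n/(n+1)} .
\]
The constant equals $2(n/4)^{1/(n+1)}$. It is at most $2$ for $n\le4$. For $n>4$ it is at most $2(n/4)^{1/n}\le2e^{1/(4e)}<2.2$. Together with Section~\ref{app:tree}, this proves Theorem~\ref{thm:upper}.

\subsection{Networks attaining the order of the bound}

Let $n>1$, and put
\[
v_j=(j/N)^{1/p},\qquad\beta=(\alpha/N)^{1/p},\qquad\lambda_{ij}=\min\Big(1,\frac{v_j-\beta}{v_i}\Big)\quad(i<j).
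\]
Since $\beta<v_1$, we have $0<\lambda_{ij}\le1$. Also, $\lambda_{ij}$ is nondecreasing in $j$. Define $B_1=0$ and
\[
B_j(y)=\max_{i<j}\ \min(y_{j-1},\ \lambda_{ij}y_i)\qquad(j\ge2).
\]
Every term of the maximum is at most $y_{j-1}$, so $B_j$ is realizable by \eqref{eq:minmax}. Apply Proposition~\ref{p:realize}, with $\eta<\beta^\alpha$, to the pair $(T,v)$ and to all pairs $(S,1)$.

\subsubsection{Continuous valves}

For the pair $(T,v)$ we have $B_j(v)\le v_j-\beta$, so every ideal rate is at least $\beta^\alpha$. The actual discharges $D_j$ are therefore positive. As $v_j\le1$, they belong to a state. Taking $D$ as the demand, we get
\begin{equation}\label{eq:cont}
t_{cv}\le1,\qquad\sum_jD_j/\gamma_j\ge N(\beta^\alpha-\eta).
\end{equation}

\subsubsection{Discrete valves}

Consider a pair $(S,1)$ with $S$ nonempty, and let $i=\min S$. Then $r_i\le1$, and $r_j=0$ outside $S$. Let $j'<j$ be consecutive elements of $S$. Since $y_i=1$, we have $B_l\ge\min(y_{l-1},\lambda_{il})$ for all $l>i$. Starting from $y_{j'}=1$, induction on $l$ gives $B_l\ge\lambda_{i,j'+1}$ for $j'<l\le j$. Thus $r_j\le(1-\lambda_{i,j'+1})^\alpha$.

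The indices $j'+1$ are distinct, so
\begin{align*}
\sum_jr_j&\le1+v_i^{-\alpha}\sum_{l=i+1}^N(v_i+\beta-v_l)_+^\alpha\\
&\le1+v_i^{-\alpha}\int_{v_i}^{v_i+\beta}(v_i+\beta-a)^\alpha\,Np\,a^\alpha\,da\\
&\le1+2^\alpha N\beta^p=1+\alpha2^\alpha .
\end{align*}
The second line bounds a sum of nonincreasing terms by an integral and substitutes $l=Na^p$. The third uses $a\le v_i+\beta\le2v_i$.

Every discrete state therefore has $\sum_jq_j^S/\gamma_j\le1+\alpha2^\alpha+N\eta$. With \eqref{eq:cont}, this gives
\[
\R\ge\frac{N(\beta^\alpha-\eta)}{1+\alpha2^\alpha+N\eta}\ \longrightarrow\ \frac{\alpha^{\alpha/p}}{1+\alpha2^\alpha}\,N^{1/p}\qquad(\eta\to0),
\]
which is the first inequality of Theorem~\ref{thm:lower}. For the second, compare the geometric and harmonic means of $\alpha$ and $1$, with weights $\alpha/p$ and $1/p$. This gives $\alpha^{\alpha/p}\ge p/2$, while $1+\alpha2^\alpha\le1+2\alpha\le3p/2$.

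\subsection{Networks with a linear price of anarchy}

The upper bound in Theorem~\ref{thm:poa} is \eqref{eq:trivial}. For the lower bound, let $n>1$ and take
\[
B_1=B_2=0,\qquad B_j(y)=\min(y_{j-1},y_{j-2})\quad(j\ge3).
\]
Apply Proposition~\ref{p:realize} to all pairs $(S,1)$, with $\eta<1/(4N)$. Let the demand be $D_j=\gamma_j$.

If $S$ consists of all odd sinks or of all even sinks, induction gives $y_j=0$ outside $S$. Hence $r_j=1$ on $S$. Opening each of these two sets for the time $1/(1-\eta)$ delivers at least $D$. By Proposition~\ref{p:reduce}(a) and \eqref{eq:trivial},
\[
t_{cv}\le t_d\le2/(1-\eta)\le4,\qquad t_s\le4N .
\]

Let $\tau_j$ be the closing time of sink $j$ in the selfish schedule, and put $\tau_0=\tau_{-1}=0$. The ideal rate of $j$ never exceeds one, and it is zero while both $j-1$ and $j-2$ are open. Therefore
\[
1=D_j/\gamma_j\le\eta\,\tau_j+\big(\tau_j-\min(\tau_{j-1},\tau_{j-2})\big)_+ .
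\]
Since $\eta\tau_j\le4N\eta<1$, it follows that $\tau_j\ge\min(\tau_{j-1},\tau_{j-2})+1-4N\eta$. By induction, $\tau_N\ge\lceil N/2\rceil(1-4N\eta)$. Thus
\[
\PoA\ge\frac N4\,(1-4N\eta)(1-\eta).
\]
Letting $\eta\to0$ proves Theorem~\ref{thm:poa}.

\end{document}
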